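# Programming the Penalty Method for Correlation Matrices with Two Prescribed Constraints

Claude

*Autonomous unpublished manuscript*

## Summary

Chen's penalty method for the weighted nearest correlation matrix multiplies the penalty parameter by a fixed factor in each round, and counts the prescribed constraints that the solution satisfies. We ask which sequences of outcomes can occur for matrices of order $n$. We assume positive weights, exact solutions in every round, and no cap on the parameter.

Two prescribed constraints already give the worst behaviour. One of them can follow any given pattern of "satisfied" and "violated" for $\Omega(n^4)$ rounds, and it can alternate between the two for $2^{\Omega(n^2)}$ rounds. Both orders of growth are optimal, however many constraints are prescribed. With equal weights the same lower bounds hold if $O(n^2)$ constraints are allowed, whereas two constraints permit only $n^{O(n)}$ changes.

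The lower bounds come from a simulation theorem. On any finite set of positive parameter values, an instance of order $O(\sqrt T)$ can reproduce the nonzero signs of a polynomial computed by a program of bounded width and length $T$. These are statements about exact arithmetic: the instances have extremely large weights, and the changing violations are extremely small.

# Chapter 1. Introduction

Let $\mathcal F=\{X\in\mathcal S^n_+ : X_{ii}=1 \text{ for all } i\}$ be the set of correlation matrices. Higham's nearest correlation matrix problem [8], with prescribed constraints added, is

$$
\begin{array}{ll}
\min & f(X):=\frac12\|H\circ(X-G)\|_F^2\\
\text{s.t.} & X_{ij}=e_{ij} \text{ on } \mathcal B_e,\quad X_{ij}\ge l_{ij}\text{ on }\mathcal B_l,\quad X_{ij}\le u_{ij}\text{ on }\mathcal B_u,\quad X\in\mathcal F .
\end{array}\tag{1.1}
$$

The three index sets consist of pairs $i<j$, and $\mathcal B_e$ is disjoint from the other two. We assume throughout that the symmetric weight matrix $H$ has positive entries. Since (1.1) may be infeasible, Chen [2] solves

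$$
\min_{X\in\mathcal F}\ f(X)+\rho\,\mathrm{viol}(X),\tag{1.2}
$$

where

$$
\mathrm{viol}(X):=\sum_{\mathcal B_e}|X_{ij}-e_{ij}|+\sum_{\mathcal B_l}(l_{ij}-X_{ij})_++\sum_{\mathcal B_u}(X_{ij}-u_{ij})_+ .
$$

Problem (1.2) has a unique solution $X(\rho)$. The method of [2] computes it for $\rho=10,50,250,\dots$, and stops when the number of satisfied constraints stalls or $\rho$ passes a cap. In the experiments reported there, this number never decreases. This raises the question of what the method can report in general.

Fix $\rho_0>0$ and $\Lambda>1$, and put $\rho_k=\rho_0\Lambda^k$. The **record** of a prescribed constraint over $K$ rounds is the binary word $b_0\cdots b_{K-1}$ in which $b_k=1$ exactly when $X(\rho_k)$ satisfies that constraint. If only one constraint is prescribed, every record has the form $0\cdots01\cdots1$. For large $n$ we prove the following, where $c>0$ depends only on $\Lambda$ and $C$ is absolute.

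i) Every word of length at most $cn^4$ is a record in an instance of order $n$ with two prescribed constraints. Some word of length $\lceil Cn^4\rceil$ is not a record in any instance of order $n$.

ii) With two prescribed constraints, a record can alternate for $2^{cn^2}$ rounds. No record changes more than $2^{Cn^2}$ times.

iii) Both lower bounds also hold with equal weights, if $O(n^2)$ equality constraints are added. With equal weights and $m$ constraints, a record changes at most $n^{C(n+m)}$ times.

Our instances have positive definite feasible points, so the penalty is exact for large $\rho$ (see [2, Section 3.2]). The irregularity is therefore not caused by infeasibility.

Exact penalty paths were studied algorithmically by Zhou and Lange [15]. The closest lower bounds we know concern polyhedral problems. Gärtner, Jaggi and Maria [4] found support vector machine paths with exponentially many bends. Mairal and Yu [11] showed that the Lasso path in $p$ variables has $(3^p+1)/2$ pieces in the worst case. Allamigeon, Benchimol, Gaubert and Joswig [1] constructed central paths of linear programs that turn at exponentially many scales. For parametric semidefinite programs, Hauenstein, Mohammad-Nezhad, Tang and Terlaky [6] proved that there are finitely many transition points.

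Those lower bounds design a coefficient matrix, and their exponents are at most linear in the number of inequalities or penalty terms. In (1.2) each constraint involves a single entry, and we need only two constraints. Moreover, we prescribe the parameter values at which the constraint holds, which a count of breakpoints does not do.

Several known ideas enter the proof. Extracting about $n^2$ separate multiplications from one matrix product in a limit is due to Strassen [14]. The scales we use for this are those of Khachiyan's repeated squaring example (see [13]). To move the operands while prescribing only entries, we use Hua's identity [9] over a finite field. The passage from $n^2$ operations to $n^4$ bits follows the bit extraction argument of Koiran and Sontag [10]. The upper bounds combine the counting method of Goldberg and Jerrum [5] with a Bézout bound for optimality conditions, as in Fawzi and Safey El Din [3].

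We write $E$ for the matrix of all ones and $t_+=\max(t,0)$. For an off-diagonal pair $\gamma$, $A_\gamma$ is the symmetric matrix with $\langle A_\gamma,X\rangle=X_\gamma$. The orthogonal projector onto the kernel of $X$ is $\Pi_{\ker X}$.

## 1.1 Outline of the paper

Chapter 2 collects the tools. Chapter 3 proves the simulation theorem, and Chapter 4 applies it to the schedule $\rho_k$. The upper bounds are in Chapter 5, and Chapter 6 concludes.

# Chapter 2. Preliminaries

## 2.1 Monotonicity along the path

The following standard fact explains why one constraint is not enough.

**Proposition 2.1.1.** Let $\rho<\rho'$, $X=X(\rho)$ and $X'=X(\rho')$. Then $\mathrm{viol}(X')\le\mathrm{viol}(X)$ and

$$f(X')\ge f(X)+\tfrac12\|H\circ(X'-X)\|_F^2 .$$

*Proof.* Adding the two optimality inequalities gives the first claim. The matrix $X$ minimizes $f$ on the convex set $\{Y\in\mathcal F:\mathrm{viol}(Y)\le\mathrm{viol}(X)\}$, which contains $X'$. Hence $\langle\nabla f(X),X'-X\rangle\ge0$, and the second claim follows by expanding $f$. □

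## 2.2 Regular patterns

The positive semidefinite matrices of rank $r$ form a manifold $\mathcal R$, whose normal space at $X$ is $\{Z\in\mathcal S^n:ZX=0\}$. Let $\bar X\in\mathcal F\cap\mathcal R$. We call a set $\Gamma$ of off-diagonal pairs **regular** at $\bar X$ if the diagonal entries and the entries in $\Gamma$ together form smooth local coordinates on $\mathcal R$. This is constraint nondegeneracy with no degree of freedom left over.

For regular $\Gamma$, let $\mathcal X(y)$ be the matrix in $\mathcal F\cap\mathcal R$ near $\bar X$ whose entries on $\Gamma$ are $y$. We write $\partial_\gamma\mathcal X$ for its partial derivatives.

**Lemma 2.2.1.** Let $\Gamma$ be regular at $\bar X$ and let $\zeta>0$. Suppose that $X=\mathcal X(y)$ is sufficiently close to $\bar X$, and that $Q\in\mathcal S^n$ is sufficiently close to $\zeta\Pi_{\ker\bar X}$. Put $\mu_\gamma=\langle Q,\partial_\gamma\mathcal X(y)\rangle$. Then

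$$\Big\langle Q-\sum_{\gamma\in\Gamma}\mu_\gamma A_\gamma,\ X'-X\Big\rangle\ge0\qquad\text{for all }X'\in\mathcal F .$$

*Proof.* By regularity there is a unique decomposition

$$Q=\sum_{\gamma\in\Gamma}\mu_\gamma A_\gamma+\mathrm{Diag}(d)+Z,\qquad ZX=0,$$

and it depends continuously on $(X,Q)$. Pairing it with $\partial_\gamma\mathcal X(y)$ shows that the coefficients $\mu_\gamma$ are the stated ones.

By continuity $Z$ is close to $\zeta\Pi_{\ker\bar X}$, so it has $n-r$ positive eigenvalues. The other $r$ eigenvalues vanish because $ZX=0$. Thus $Z\succeq0$, and the inner product in question is $\langle Z,X'\rangle\ge0$. □

## 2.3 Two facts from algebraic geometry

**Proposition 2.3.1** (Milnor [12]). A subset of $\mathbb R^D$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{D-1}$ connected components.

Applying this to $sQ(x)=1$ shows that $\{x\in\mathbb R^D:Q(x)\ne0\}$ has at most $(2\deg Q+2)^{D+1}$ components.

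**Proposition 2.3.2** (see Heintz [7]). Define the degree of a complex affine variety as the sum of the degrees of its irreducible components. Then $N$ equations of degree at most $\Delta$ define a variety of degree at most $\Delta^N$. Taking the closure of an affine image does not increase the degree. A proper subvariety of affine space lies in a hypersurface of no larger degree.

# Chapter 3. A Simulation Theorem

## 3.1 Introduction

A **program of width $w$** has $w$ real registers. Initially register 1 holds the input $\theta$ and the others hold $0$. Each instruction overwrites one register with a real constant, or with the sum or the product of two registers. The **length** is the number of instructions. The program computes the polynomial $P(\theta)$ left in register 1.

Given a program, let $q\ge4$ be the least power of 2 for which $T:=q(q-1)/2-1$ is at least its length. Pad it with idle steps to length $T$, and add a register $w+1$ that always holds $1$. The contents $\xi^a_\nu$ of register $a$ at time $\nu$ then obey

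$$
\xi_0^1=\theta,\qquad \xi_0^a=c_0^a\ \ (a\ne1),\qquad 
\xi^a_{\nu+1}=c^a_{\nu+1}+\sum_{b,b'}\omega_\nu^{abb'}\xi_\nu^b\,\xi_\nu^{b'},\tag{3.1}
$$

with real $c^a_\nu$ and $\omega_\nu^{abb'}\in\{0,1\}$. Here copying and adding use products with register $w+1$. We have $\xi^1_T=P(\theta)$.

We first pack (3.1) into a bounded number of matrix equations of order $q+1$. We then express those equations by prescribed correlations. Finally we make the penalty parameter supply the input.

## 3.2 From programs to matrix equations

In this section rows and columns are indexed by the projective line $\mathbb F_q\cup\{\infty\}$. Fix a generator $g$ of $\mathbb F_q^*$, and identify $\mathcal Z=\mathbb Z/(q-1)$ with $\mathbb F_q^*$ by $i\mapsto g^i$. Field arithmetic is used only in the next proof; elsewhere index arithmetic takes place in $\mathcal Z$.

Call a map of matrices **short** if it can be evaluated from its arguments and constant matrices by a number of operations bounded by an absolute constant. The permitted operations are sums, matrix products, and Hadamard products with fixed $0/1$ matrices.

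**Lemma 3.2.1.** For every $\sigma:\mathcal Z\to\mathcal Z$ there is a short linear map that sends each $R$ supported on $\mathcal Z\times\mathcal Z$ to the matrix $(R_{i,j+\sigma(i)})$ supported there. The same holds with rows and columns exchanged.

*Proof.* Let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Define $\Phi_{xy}=q^{-1/2}\chi(xy)$ for $x,y\in\mathbb F_q$, put $\Phi_{\infty\infty}=1$, and let the other entries be zero. Given $a(i)\in\mathbb F_q^*$ for each row $i$, put $S_{iy}=\chi(a(i)y)$ and $S_{i\infty}=1$. Orthogonality of characters gives

$$\big((S\circ(R\Phi))\Phi\big)_{ix}=R_{i,\,x+a(i)},$$

where $\infty+a=\infty$. Since $S$ is a difference of two $0/1$ matrices, this map is short. Following it by the column permutation $x\mapsto1/x$, we obtain the short map $(\mathcal T_aR)_{ix}=R_{i,\,a(i)+1/x}$.

In characteristic 2,

$$
\begin{pmatrix}a&1\\1&0\end{pmatrix}\begin{pmatrix}a^{-1}&1\\1&0\end{pmatrix}\begin{pmatrix}a&1\\1&0\end{pmatrix}=\begin{pmatrix}a&0\\0&a^{-1}\end{pmatrix}.
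$$

Reading these matrices as fractional linear maps gives $(\mathcal T_a\mathcal T_{1/a}\mathcal T_aR)_{ix}=R_{i,\,a(i)^2x}$. Every element of $\mathbb F_q^*$ is a square, so we can take $a(i)^2=g^{\sigma(i)}$ for $i\in\mathcal Z$, and $a(i)=1$ in the two remaining rows. Transposing the construction proves the statement for columns. □

A **cell** is a position $(s,\tau)\in\mathcal Z^2$ with $0\le s<q-1$ and $0\le\tau<q/2$. We number it by $\nu=s+(q-1)\tau\in\{0,\dots,T\}$, and write $R[\nu]$ for the entry of $R$ in cell $\nu$.

**Lemma 3.2.2.** The following short maps exist.

i) A linear map $\mathrm{next}$ that permutes the entries of matrices supported on $\mathcal Z^2$ and moves cell $\nu$ to cell $\nu+1$ for each $\nu<T$.

ii) A bilinear map $\star$ such that, for $R,R'$ supported on the cells,

$$
(R\star R')[\nu]=R[\nu]\,R'[\nu]+\sum_{(\nu',\nu'')\in J_\nu}R[\nu']\,R'[\nu''],\tag{3.2}
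$$

where $J_\nu$ is a fixed set of pairs, each satisfying $\max(\nu',\nu'')>\nu$.

*Proof.* i) Move each row $s$ to row $s+1$, cyclically, and then shift row $0$ one place to the right.

ii) By Lemma 3.2.1, one row shift produces $A_{s,z}=R_{s,z-s}$. A column shift followed by a row shift produces $B_{z,b}=R'_{2z-b,\,b-z}$. Define

$$(R\star R')_{s,\tau}:=(AB)_{s,\,s+2\tau}=\sum_{j\in\mathcal Z}R_{s,\,\tau+j}\,R'_{s+2j,\,\tau-j}.$$

Since $q-1$ is odd, this is obtained from $AB$ by a row shift and a column permutation. So $\star$ is short.

The term $j=0$ is $R[\nu]R'[\nu]$. Any other nonzero term involves columns $\tau',\tau''\in[0,q/2)$ with $\tau'\ne\tau$ and $\tau'+\tau''\equiv2\tau \pmod{q-1}$. As $|\tau'+\tau''-2\tau|\le q-2$, the congruence is an equality. Hence $\max(\tau',\tau'')>\tau$. □

Let $\Omega$ be the indicator matrix of the cells $1,\dots,T$. Let $\Omega^{abb'}$ have the entry $\omega_\nu^{abb'}$ in each cell $\nu<T$, and zeros elsewhere. Consider the system

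$$
R_a=C_a+\Omega\circ\mathrm{next}\Big(\sum_{b,b'}\Omega^{abb'}\circ(R_b\star R_{b'})\Big),\qquad a=1,\dots,w+1.\tag{3.3}
$$

The matrices $C_a$ are supported on the cells and depend on two parameters $\delta$ and $t$:

$$C_1[0]=t,\qquad C_a[\nu]=\delta^{2^\nu}c^a_\nu\quad\text{for }(a,\nu)\ne(1,0).$$

Give a name $R_j$ to every constant and intermediate matrix used to evaluate (3.3). The system then consists of $L=O(w^3)$ equations

$$
R_j=C_j+\Omega_j\circ(R_{j_1}R_{j_2}+R_{j_3}),\qquad j=1,\dots,L,\tag{3.4}
$$

with $0/1$ matrices $\Omega_j$, where $\Omega_a=\Omega$ for $a\le w+1$. By adding copies and constant matrices $0$ and $I$, we arrange that $j,j_1,j_2,j_3$ are distinct in each equation. At $\delta=t=0$ there is a solution with $R_1=\dots=R_{w+1}=0$, which we call the **base solution**.

**Lemma 3.2.3.** The Jacobian of (3.4) is nonsingular at the base solution. Hence for small $(\delta,t)$ there is a unique nearby solution, and it is smooth in $(\delta,t)$. It satisfies $R_1[0]=t$. The function $x(\delta,t):=R_1[T]$ satisfies $\partial_tx(0,0)=0$ and, for every real $\rho$,

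$$
\delta^{-2^T}x(\delta,\delta\theta)\to P(\rho)\qquad\text{as }\delta\downarrow0,\ \theta\to\rho .\tag{3.5}
$$

*Proof.* The auxiliary matrices are explicit polynomials in $R_1,\dots,R_{w+1}$, and eliminating them returns (3.3). The last term of (3.3) is homogeneous quadratic, so the linearization at the base solution is $dR_a=dC_a$. This gives nonsingularity and $\partial_tx(0,0)=0$. Also $R_1[0]=t$, because $\Omega[0]=0$.

Now substitute $t=\delta\theta$ and $R_a[\nu]=\delta^{2^\nu}\xi_\nu^a$ in (3.3), and divide the equation for cell $\nu$ by $\delta^{2^\nu}$. By (3.2) we obtain (3.1), with extra terms of the form

$$\delta^{\,2^{\nu'}+2^{\nu''}-2^{\nu+1}}\,\xi^b_{\nu'}\,\xi^{b'}_{\nu''},\qquad(\nu',\nu'')\in J_\nu .$$

All these exponents are positive integers. At $\delta=0$ the rescaled system is therefore exactly (3.1), whose Jacobian in $\xi$ is unit triangular.

By the implicit function theorem, the rescaled system has a solution that is continuous near $(\delta,\theta)=(0,\rho)$. The corresponding matrices $R_1,\dots,R_{w+1}$ tend to zero, so they give the nearby solution of (3.4). This proves (3.5). □

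## 3.3 From matrix equations to prescribed correlations

We build a matrix with row blocks $0,1,\dots,L+1$, each of size $q+1$. It has one column block $V$ and, for each $j$, three column blocks $W_j,W_j',U_j$. Their nonzero blocks are listed below, where $S_j,S_j',S_j''$ are new matrices.

| Column block | Nonzero row blocks |
|---|---|
| $V$ | $I$ in block $0$; $R_i$ in block $i$ for $1\le i\le L$ |
| $W_j$ | $S_j$ in block $0$; $-I$ in blocks $j_1$ and $L+1$ |
| $W_j'$ | $I$ in block $0$; $-I$ in block $j_2$; $S_j'$ in block $L+1$ |
| $U_j$ | $S_j''$ in block $j_2$; $-I$ in block $j$; $I$ in blocks $j_3$ and $L+1$ |

Since $j,j_1,j_2,j_3$ are distinct,

$$
\begin{aligned}
W_j^\top V&=S_j^\top-R_{j_1}, & W_j^\top W_j'&=S_j^\top-S_j',\\
U_j^\top W_j'&=S_j'-S_j''^\top, & U_j^\top V&=S_j''^\top R_{j_2}+R_{j_3}-R_j .
\end{aligned}
$$

Fix $R_j=C_j$ outside the support of $\Omega_j$. The remaining entries of $R_j$, and all entries of $S_j,S'_j,S''_j$, are called **unknowns**. After elimination of the three new matrices, (3.4) is equivalent to

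$$
W_j^\top V=W_j^\top W_j'=U_j^\top W_j'=0,\qquad \Omega_j\circ(U_j^\top V+C_j)=0 .\tag{3.6}
$$

Each scalar equation in (3.6) prescribes the inner product of two distinct columns. There are as many equations as unknowns, and the Jacobian at the base solution is nonsingular by Lemma 3.2.3.

We turn the block matrix into a matrix $Y$ with unit columns in three steps.

1. Multiply it by a fixed $\kappa>0$ so small that all columns have norm less than 1 at the base solution.
2. Add two rows and two columns $u,u'$, depending on a parameter $\eta\in[0,\frac12]$. Column $u$ has $\eta$ in the row where $V$ holds $R_1[0]$, and $1/\sqrt2$ in the first new row. Column $u'$ has $\eta$ in the row where $V$ holds $R_1[T]$, and $1/\sqrt2$ in the second new row. All other new entries are zero.
3. For each column, add a row whose only nonzero entry lies in that column, is positive, and makes the column a unit vector. We call this entry **private**.

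Zero rows may also be added. Put

$$
X_\delta(t)=\begin{pmatrix}I&Y\\Y^\top&Y^\top Y\end{pmatrix}\in\mathcal F,\qquad \bar X=X_0(0).
$$

The order $n$ can be any integer above a fixed multiple of $Lq$. The rank $r$ is the number of rows of $Y$.

Let $\Gamma$ consist of the off-diagonal pairs of the upper left block, the positions in $Y$ that are neither unknown nor private, and the pairs of columns occurring in (3.6). Let $\gamma_0\in\Gamma$ be the position of $R_1[0]$. The entry of $X_\delta(t)$ at $\gamma_0$ is $\kappa t$, and its other entries on $\Gamma$ do not depend on $t$.

Let $v,v'$ be the columns of $V$ containing $R_1[0]$ and $R_1[T]$. The pairs $p=\{u,v\}$ and $o=\{u',v'\}$ are not in $\Gamma$, and

$$
X_\delta(t)_p=\eta\kappa\,t,\qquad X_\delta(t)_o=\eta\kappa\,x(\delta,t).\tag{3.7}
$$

**Lemma 3.3.1.** For every $\eta\in[0,\frac12]$:

i) $\Gamma$ is regular at $\bar X$.

ii) The off-diagonal entries of $\bar X$ lie in $(-1,1)$. Replacing the private entries of $\bar X$ by zero, symmetrically, gives a positive definite matrix.

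Moreover:

iii) If $\eta=0$, then $|\partial_\gamma\mathcal X_p|+|\partial_\gamma\mathcal X_o|<1$ at $\bar X$ for every $\gamma\in\Gamma$.

*Proof.* i) Near $\bar X$, the manifold $\mathcal R$ is parametrized by the upper blocks $(F,Y)$, the lower right block being $Y^\top F^{-1}Y$. The number of proposed coordinates equals $\dim\mathcal R$: equations (3.6) replace the unknowns, and the lower diagonal entries replace the private entries.

Suppose that a tangent vector annihilates all the proposed coordinates. Then $dF=0$, and $dY$ is supported on unknown and private positions. Private entries do not affect the inner products of distinct columns. So the linearization of (3.6) forces the unknown part of $dY$ to vanish. The diagonal entries then force the private part to vanish.

ii) Each column of $Y$ is a unit vector with at least two nonzero entries, and the private entries prevent two columns from being parallel. This proves the first claim. After the replacement, the Schur complement of the block $I$ is the diagonal matrix of the squared private entries, which is positive definite.

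iii) Let $y_u,y_v$ be the columns of $Y$ indexed by $u,v$. When $\eta=0$ they have disjoint supports, and

$$dX_p=y_v^\top dy_u+y_u^\top dy_v-y_u^\top(dF)\,y_v .$$

Every differential with a nonzero coefficient here belongs to a pair in $\Gamma$, and no pair occurs twice. Up to sign, each coefficient is an entry of $y_u$, an entry of $y_v$, or a product of one of each. So it has modulus less than 1. The same holds for $dX_o$.

Each pair occurring in $dX_p$ contains $u$ or a row in the support of $y_u$. No pair occurring in $dX_o$ does. Hence at most one of the two derivatives is nonzero. □

## 3.4 Analysis of the penalized problem

**Theorem 3.4.1.** For each $w$ there is a constant $C_w$ with the following property. Let $P$ be computed by a program of width $w$ and length $T_0\ge1$. Let $\mathcal P\subset(0,\infty)$ be a finite set containing no zero of $P$, and let $n\ge C_w\sqrt{T_0}$.

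Then there is an instance of (1.1) of order $n$, with a lower bound $X_p\ge l$ and an upper bound $X_o\le0$, such that

$$
X(\rho)_p<l\quad\text{and}\quad\operatorname{sign}X(\rho)_o=\operatorname{sign}P(\rho)\qquad\text{for all }\rho\in\mathcal P .\tag{3.8}
$$

The matrix $G$ has unit diagonal and entries in $[-1,1]$, and there is a positive definite feasible point. The instance can be chosen of either of the following types.

(A) $H$ is a multiple of $E$. All other prescribed constraints are equalities, and $X(\rho)$ satisfies them for all $\rho\in\mathcal P$.

(B) There are no other prescribed constraints, and $H$ takes only two values.

*Proof.* **Step 1: the data for type (A).** By Lemma 3.3.1 ii), fix $\zeta>0$ so that the off-diagonal entries of $\bar X-\zeta\Pi_{\ker\bar X}$ lie in $(-1,1)$ for all $\eta\in[0,\frac12]$. Define

$$G_\delta=X_\delta(0)-\zeta\Pi_{\ker X_\delta(0)},\qquad g_\delta(t)=\tfrac12\|X_\delta(t)-G_\delta\|_F^2,$$

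$$D_\gamma(\delta,t)=\langle X_\delta(t)-G_\delta,\ \partial_\gamma\mathcal X\rangle,$$

where $\partial_\gamma\mathcal X$ is evaluated at $X_\delta(t)$. The matrix $X_\delta(0)-G_\delta$ is normal to $\mathcal R$, so $g_\delta'(0)=0$ and $D_\gamma(\delta,0)=0$.

The function $\langle\Pi_{\ker\bar X},X_0(t)\rangle$ is nonnegative and vanishes at $t=0$, so its second derivative there is nonnegative. Therefore

$$\alpha:=g_0''(0)\ge\|X_0'(0)\|_F^2\ge2\kappa^2 .$$

Choose $C_*$ larger than $|\partial_tD_\gamma(0,0)|$ for all $\gamma\in\Gamma$ and all $\eta\in[0,\frac12]$. By Lemma 3.3.1 iii) and continuity, we can fix $\eta>0$ so small that, at $\bar X$,

$$
C_*\eta/\kappa+|\partial_\gamma\mathcal X_p|+|\partial_\gamma\mathcal X_o|<1\qquad(\gamma\in\Gamma).\tag{3.9}
$$

The positive definite matrix in Lemma 3.3.1 ii) vanishes at $p$ and $o$. Fix $l>0$ so that it stays positive definite when its entry at $p$ is changed to $l$.

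For small $\delta>0$, set

$$\varepsilon=\frac{\alpha\delta}{\eta\kappa},\qquad H=\varepsilon^{-1/2}E,\qquad G=G_\delta,\qquad\mathcal B_e=\Gamma\setminus\{\gamma_0\},\qquad e_\gamma=X_\delta(0)_\gamma .$$

To obtain a positive definite feasible point, take $X_\delta(0)$, set its private entries and its entry at $o$ to zero, and set its entry at $p$ to $l$. Resetting the diagonal of $G$ to ones changes $f$ on $\mathcal F$ only by a constant, so we may do this at the end. Problem (1.2) is now equivalent to

$$
\min_{X\in\mathcal F}\ \tfrac12\|X-G_\delta\|_F^2+\varepsilon\rho\,\mathrm{viol}(X).\tag{3.10}
$$

**Step 2: minimization along the curve.** Fix $\rho\in\mathcal P$. Choose $t_0>0$ so that $\eta\kappa t_0<l$ and $g_\delta''\ge\alpha/2$ on $[-t_0,t_0]$ for all small $\delta$. By (3.7), the objective of (3.10) at $X_\delta(t)$ equals, up to a constant,

$$g_\delta(t)+\alpha\delta\rho\,\big(-t+x(\delta,t)_+\big).$$

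Let $t^*$ minimize this function on $[-t_0,t_0]$. The second term has Lipschitz constant $O(\delta)$, so $t^*=O(\delta)$, and $t^*$ is an interior point. Comparing one-sided derivatives gives a subgradient $\sigma\in[0,1]$ of $(\cdot)_+$ at $x(\delta,t^*)$ such that

$$
g_\delta'(t^*)=\alpha\delta\rho\,\big(1-\sigma\,\partial_tx(\delta,t^*)\big).\tag{3.11}
$$

As $\delta\downarrow0$, the left side is $(\alpha+o(1))t^*$, and $\partial_tx(\delta,t^*)\to0$. Hence $t^*/\delta\to\rho$. By (3.5) and (3.7), the matrix $X^*=X_\delta(t^*)$ has both properties in (3.8) when $\delta$ is small.

**Step 3: global optimality.** Put

$$Q=X^*-G_\delta+\varepsilon\rho\,(-A_p+\sigma A_o).$$

As $\delta\downarrow0$ we have $X^*\to\bar X$ and $Q\to\zeta\Pi_{\ker\bar X}$, so Lemma 2.2.1 applies. Equation (3.11) says that $\mu_{\gamma_0}=0$.

For small $\delta$ we also have $|t^*|\le2\delta\rho\le\varepsilon\rho\eta/\kappa$. Thus, for $\gamma\in\mathcal B_e$, inequality (3.9) and continuity give

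$$|\mu_\gamma|\le C_*|t^*|+\varepsilon\rho\,\big(|\partial_\gamma\mathcal X_p|+|\partial_\gamma\mathcal X_o|\big)<\varepsilon\rho .$$

Since $X^*_\gamma=e_\gamma$ on $\mathcal B_e$, the matrix $Q-\sum_\gamma\mu_\gamma A_\gamma$ is a subgradient of the objective of (3.10) at $X^*$. Lemma 2.2.1 now shows that $X(\rho)=X^*$. As $\mathcal P$ is finite, one value of $\delta$ serves for all $\rho\in\mathcal P$. This gives type (A).

**Step 4: type (B).** Delete the equality constraints. At the positions in $\mathcal B_e$ and their transposes, replace $G_\gamma$ by $e_\gamma$ and multiply the weight by a common factor $M$.

On the set $\{X\in\mathcal F:X_\gamma=e_\gamma\text{ on }\mathcal B_e\}$, the new objective differs from the old one by a constant. For $\rho\in\mathcal P$ the old solution lies in this set, so it is the unique minimizer of the new objective there.

As $M\to\infty$, every accumulation point of the new solutions lies in this set and minimizes the objective on it. By compactness of $\mathcal F$, the new solutions converge to the old one. The finitely many conditions (3.8) are strict, so they persist for large $M$. □

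# Chapter 4. Records Along a Geometric Schedule

## 4.1 Two programs

We may allow division by quantities that are positive at all inputs of interest. Indeed, store each register as a numerator and a positive denominator. This multiplies the width and the length by constants, and the final numerator is a polynomial with the same sign as the output.

**Lemma 4.1.1.** Let $N\ge2$ be a power of 2. Programs of absolutely bounded width and of length $O_\Lambda(N)$ can compute:

i) a polynomial whose sign at $\rho_k$ is $(-1)^k$ for $0\le k\le2^N$;

ii) a polynomial with any prescribed nonzero signs at $\rho_k$ for $0\le k<N^2$.

*Proof.* Let $\lambda=\Lambda^{2^s}$, where $s\ge0$ is least such that $\lambda\ge2^{20N}$. From the input $\rho_k$, one scaling and $s=O_\Lambda(\log N)$ squarings give $\lambda^k$.

Say that $z>0$ *represents $y$ with error $d$* if $2^{-d}\le z\lambda^{-y}\le2^d$. In that case $z\lambda^{-c}+\lambda^c/z$ represents $|y-c|$ with error $d+1$. We call this operation a *fold at $c$*.

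i) Fold $\lambda^k$ at $2^{N-1},\dots,2,1$ in turn. The result represents $1$ if $k$ is even and $0$ if $k$ is odd, with error $N$. Subtracting $\lambda^{1/2}$ gives the required signs.

ii) Put $z=\lambda^{k+1/2}$ and $i=\lfloor k/N\rfloor$. Fold $z$ at $N^2/2,N^2/4,\dots,N$. The result $z'$ represents $j+\frac12$ with error $\log_2N$, for an integer $0\le j<N$. These folds map each interval $(iN,(i+1)N)$ isometrically onto $(0,N)$. Hence $k\mapsto(i,j)$ is a bijection onto $\{0,\dots,N-1\}^2$.

Define $u_0=v_0=1$ and, for $1\le h<N$,

$$u_h=u_{h-1}\,z\,\lambda^{-Nh},\qquad v_h=v_{h-1}\,z'\lambda^{-h}.$$

Put $\beta=N2^{-10N}$. The ratios of consecutive terms show that

$$u_h\le\beta u_i\quad(h\ne i),\qquad v_h\le\beta v_j\quad(h\ne j).$$

We store $N$ of the prescribed signs in each of $N$ constants. The map $\phi(y)=y^2-2$ sends $[-2,2]$ to itself and is 4-Lipschitz there. Start from $0$ and apply the inverse branches $\pm\sqrt{2+y}$ a total of $N$ times. This produces $a_i\in(-2,2)$ such that $\phi^N(a_i)=0$ and each iterate $\phi^j(a_i)$, $0\le j<N$, has the sign prescribed for $(i,j)$. Since $|\phi^{N-j}(0)|=2$, the Lipschitz bound gives $|\phi^j(a_i)|\ge2\cdot4^{-N}$.

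Now compute

$$a=\frac{\sum_{h<N}u_ha_h}{\sum_{h<N}u_h},\qquad \Psi=\sum_{h<N}v_h\,\phi^h(a).$$

Running sums do this in $O(N)$ steps with a bounded number of registers. We have $a\in[-2,2]$ and $|a-a_i|\le4N\beta$. Therefore

$$\big|\Psi/v_j-\phi^j(a_i)\big|\le4^NN\beta+2N\beta\le2N^22^{-8N}<2\cdot4^{-N}.$$

So $\Psi$ has the prescribed sign. □

## 4.2 The lower bounds

**Theorem 4.2.1.** Fix $\rho_0>0$ and $\Lambda>1$. There are $c>0$ and $n_0$, depending only on $\Lambda$, such that for $n\ge n_0$ each of the following words is the record of an upper bound constraint in an instance of order $n$:

i) any binary word of length at most $cn^4$;

ii) the word $0101\cdots$ of length $\lfloor2^{cn^2}\rfloor$.

The instance can be chosen with exactly two prescribed constraints, or with equal weights and $O(n^2)$ constraints. In both cases $G$ has unit diagonal and entries in $[-1,1]$, there is a positive definite feasible point, and all other constraints have constant records over these rounds.

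*Proof.* Let $N$ be the largest power of 2 not exceeding a sufficiently small multiple of $n^2$. Apply Theorem 3.4.1 to the programs of Lemma 4.1.1, with $\mathcal P$ the set of relevant values $\rho_k$. The constraint $X_o\le0$ is satisfied in round $k$ exactly when $P(\rho_k)<0$. □

# Chapter 5. Upper Bounds

## 5.1 General weights

Write $\mathrm{viol}(X)=\sum_ih_i(X)_+$, splitting each equality into two inequalities. There are at most $n^2$ functions $h_i$, and each is affine in $(X,e,l,u)$. For $\beta>0$, let $X^\beta$ minimize

$$f(X)+\frac\rho2\sum_i\Big(h_i(X)+\sqrt{h_i(X)^2+\beta}\Big)-\beta\log\det X$$

over the positive definite matrices in $\mathcal F$. Then $X^\beta\to X(\rho)$ as $\beta\downarrow0$. To see this, use $-\log\det\ge0$ on $\mathcal F$, compare with $(1-s)X(\rho)+sI$ for small $s$, and use compactness.

**Lemma 5.1.1.** Fix the index sets, $\beta>0$ and one function $h=h_i$. Let $x$ denote either the parameter $\rho>0$ with the data fixed, or the data $(H,G,e,l,u)$ with $\rho$ fixed. In the second case $H$ has positive entries and the other data are arbitrary. Then $z(x)=h(X^\beta)$ is continuous, and $Q(x,z(x))=0$ for a nonzero real polynomial $Q$ of degree at most $64^{n^2}$.

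*Proof.* Introduce unknowns $W$ and $s_i>0$ through $XW=I$ and $s_i^2(h_i^2+\beta)=1$. Together with stationarity in the off-diagonal entries of $X$, these form a square system of at most $3n^2$ equations. Each has degree at most 4 in $x$ and the unknowns.

The Jacobian in the unknowns is nonsingular at the solution, because eliminating $W$ and the $s_i$ leaves a positive definite Hessian. So the solution is continuous in $x$. Its graph lies in those components of the complex solution variety that have dimension $\dim x$.

Map these components to $(x,h)$ and apply Proposition 2.3.2. The image lies in a hypersurface of degree at most $4^{3n^2}$. Either the real or the imaginary part of its equation gives $Q$. □

**Theorem 5.1.1.** There is an absolute constant $C$ such that, for $n\ge2$ and any increasing positive sequence $(\rho_k)$:

i) no record in an instance of order $n$ changes more than $2\cdot64^{n^2}$ times;

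ii) some word of length $\lceil Cn^4\rceil$ is not a record in any instance of order $n$.

*Proof.* Fix the index sets and one constraint, written as $h\le0$ or $h=0$. Consider finitely many choices of data and finitely many rounds. Choose $\tau_0>0$ so that all nonzero violations of this constraint in these cases exceed $3\tau_0$. Then choose $\beta$ so that $|h(X^\beta)-h(X(\rho_k))|<\tau_0$ in all of them. For any $\tau\in(\tau_0,2\tau_0)$, the constraint is satisfied exactly when $z<\tau$ (for an inequality) or $|z|<\tau$ (for an equality).

i) Fix the data and apply Lemma 5.1.1 with $x=\rho$. Choose $\tau$ so that $Q(\rho,\tau)Q(\rho,-\tau)$ is not the zero polynomial, and so that $|z|\ne\tau$ in the rounds considered. Each change in the record gives a root of this polynomial strictly between two consecutive values $\rho_k$. Its degree is at most $2\cdot64^{n^2}$.

ii) For each record of length $K$ that occurs, choose one data vector producing it. The data space has dimension at most $2n^2$. Let $z_k$ and $Q_k$ be given by Lemma 5.1.1 at $\rho=\rho_k$. Choose $\tau$ so that $|z_k|\ne\tau$ at all the chosen vectors, and so that

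$$\prod_{i\le j}H_{ij}\ \prod_{k<K}Q_k(x,\tau)\,Q_k(x,-\tau)$$

is not the zero polynomial.

Move each chosen vector off the zero set of this polynomial without changing the signs of $z_k\pm\tau$. These signs determine the original record. They are constant on each component of the complement of the zero set on which the weights are positive. By Proposition 2.3.1, the number of records is at most $(K2^{O(n^2)})^{2n^2+1}$.

There are $2^{O(n^2)}$ choices of index sets and constraint. So the total number of records of length $K$ is at most $K^{O(n^2)}2^{O(n^4)}$. This is less than $2^K$ when $K=\lceil Cn^4\rceil$ and $C$ is large. □

**Corollary 5.1.1.** Suppose that (1.2) is solved exactly for $\rho_k=\rho_0\Lambda^k$, with no cap, until two consecutive rounds satisfy equally many constraints. Over instances of order $n$, the largest possible number of rounds is $2^{\Theta(n^2)}$. The same order holds for instances with two prescribed constraints.

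*Proof.* Each update that does not stop the method changes one of at most $n^2$ records. Apply Theorem 5.1.1 i) for the upper bound and Theorem 4.2.1 ii) for the lower bound. □

## 5.2 Equal weights

The next result shows that the two-constraint form of Theorem 4.2.1 ii) needs unequal weights.

**Theorem 5.2.1.** If $H$ is a multiple of $E$ and $m$ constraints are prescribed, then each record changes at most $n^{O(n+m)}$ times.

*Proof.* Rescale $\rho$ so that $H=E$. Since $I\in\mathcal F$ is positive definite, $X=X(\rho)$ holds exactly when $X$ has unit diagonal and

$$X=\Pi_{\mathcal S^n_+}(M),\qquad M=G+\mathrm{Diag}(y)-\rho\sum_is_i\nabla h_i,$$

for some $y\in\mathbb R^n$ and some subgradients $s_i$ of $(\cdot)_+$ at $h_i(X)$.

By interpolation on the spectrum of $M$, the projection condition is equivalent to the existence of real polynomials $a,b$ of degree less than $n$ such that

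$$X=a(M)^2,\qquad M=a(M)^2-b(M)^2,\qquad a(M)\,b(M)=0 .$$

Thus $X$ can be eliminated in favour of $2n$ coefficients. The subgradient conditions are equivalent to the solvability of

$$h_i(X)=\alpha_i^2-\beta_i^2,\qquad s_i=\sigma_i^2=1-\tau_i^2,\qquad\alpha_i\tau_i=\beta_i\sigma_i=0 .$$

In such a solution, $h_i(X)\le0$ holds exactly when $\alpha_i=0$. The condition $\rho>0$ can be written as $\rho z^2=1$.

Hence the set of $\rho>0$ at which a given constraint is satisfied is the projection of a real algebraic set in $O(n+m)$ variables, defined by equations of degree $O(n)$. By Proposition 2.3.1 it is a union of $n^{O(n+m)}$ intervals. □

# Chapter 6. Conclusions

The total violation in the penalty method never increases, but the number of satisfied constraints can be very irregular. With two prescribed correlations and exact solutions, a record can be arbitrary for $\Theta(n^4)$ rounds and can alternate for $2^{\Theta(n^2)}$ rounds. A stopping rule that waits for the count to stall always terminates, and $2^{\Theta(n^2)}$ is its worst-case number of rounds.

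We give no polynomial bound on the bit length of our instances, and we make no claim about runs with a fixed tolerance. For equal weights and $|G_{ij}|\le1$, small violations are unavoidable in a long alternation. Indeed, summing Proposition 2.1.1 gives

$$\sum_k\|X(\rho_{k+1})-X(\rho_k)\|_F^2\le4n^2,$$

so a constraint can pass between being satisfied and being violated by at least $\tau$ at most $2n^2/\tau^2$ times.

Two questions remain open. The first is how long an alternation can last when the data have polynomial bit length. The second is whether the bound $n^{O(n)}$ is attained with equal weights and two constraints.

# Bibliography

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018) 140–178.

[2] X.Q. Chen, *A Penalty Method for Correlation Matrix Problems with Prescribed Constraints*, M.Sc. thesis, National University of Singapore, 2011.

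[3] H. Fawzi and M. Safey El Din, *A lower bound on the positive semidefinite rank of convex bodies*, arXiv:1705.06996.

[4] B. Gärtner, M. Jaggi and C. Maria, *An exponential lower bound on the complexity of regularization paths*, arXiv:0903.4817.

[5] P.W. Goldberg and M.R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, 18 (1995) 131–148.

[6] J.D. Hauenstein, A. Mohammad-Nezhad, T. Tang and T. Terlaky, *On computing the nonlinearity interval in parametric semidefinite optimization*, arXiv:1908.10499.

[7] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theoretical Computer Science, 24 (1983) 239–277.

[8] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA Journal of Numerical Analysis, 22 (2002) 329–343.

[9] L.K. Hua, *On the automorphisms of a sfield*, Proceedings of the National Academy of Sciences, 35 (1949) 386–389.

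[10] P. Koiran and E.D. Sontag, *Neural networks with quadratic VC dimension*, Journal of Computer and System Sciences, 54 (1997) 190–198.

[11] J. Mairal and B. Yu, *Complexity analysis of the Lasso regularization path*, Proceedings of ICML, 2012; arXiv:1205.0079.

[12] J. Milnor, *On the Betti numbers of real varieties*, Proceedings of the American Mathematical Society, 15 (1964) 275–280.

[13] G. Pataki and A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, arXiv:2103.00041.

[14] V. Strassen, *Relative bilinear complexity and matrix multiplication*, Journal für die reine und angewandte Mathematik, 375/376 (1987) 406–443.

[15] H. Zhou and K. Lange, *Path following in the exact penalty method of convex programming*, arXiv:1201.3593.
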